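# The Least Missing Information in the Poisson Canonical Polyadic Tensor Model: Error-Correcting Codes and the Fastest Rate of EM

Claude

*Autonomous unpublished manuscript*

## Abstract

A count tensor that follows the Poisson canonical polyadic (PCP) model is a sum of $R$ unobserved tensors with rank one means. We ask how little Fisher information this summation can destroy when the factor matrices are chosen as favorably as possible. The answer is also the best local convergence rate of the expectation-maximization (EM) algorithm. We first show that the fraction of missing information can be made arbitrarily small if and only if the index set of the tensor contains a single-error-correcting code with $R$ words. Next, for $P$-way tensors of side $N$ with $P\ge3$ and $P^2N^{P-2}\le R\le N^{P-1}$, we show that the least fraction is $(R/N^{P-1})^{(P-2)/(2P-3)}$, up to factors that depend only on $P$. For three-way tensors we determine the least fraction at every rank, up to absolute constants. It has two thresholds, at $R=N$ and at $R=3N$.

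## 1 Introduction

This article determines how much information is necessarily lost because the latent variables of the Poisson canonical polyadic (PCP) model are not observed. We begin with the model and the quantity to be minimized.

Let $\mathbf A_p\in\mathbb R^{N_p\times R}$, $p=1,\dots,P$, be factor matrices with positive entries, collected in a vector $\boldsymbol\theta$. For a multi-index $\boldsymbol i=(i_1,\dots,i_P)$ put

$$\mu_{r,\boldsymbol i}=\prod_{p=1}^P\mathbf A_p(i_p,r),\qquad m_{\boldsymbol i}=\sum_{r=1}^R\mu_{r,\boldsymbol i}.$$

In the latent-variable formulation of Llosa-Vite et al. (2025), the complete data are independent counts $z_{r,\boldsymbol i}\sim\text{Poisson}(\mu_{r,\boldsymbol i})$, and only the sums $x_{\boldsymbol i}=\sum_r z_{r,\boldsymbol i}$ are observed. The expected Fisher information matrices of the complete and observed data are

$$\mathcal I_c=\sum_{r,\boldsymbol i}\frac{\nabla\mu_{r,\boldsymbol i}\nabla\mu_{r,\boldsymbol i}^\top}{\mu_{r,\boldsymbol i}},\qquad \mathcal I=\sum_{\boldsymbol i}\frac{\nabla m_{\boldsymbol i}\nabla m_{\boldsymbol i}^\top}{m_{\boldsymbol i}},\tag{1}$$

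and $\mathcal I_m=\mathcal I_c-\mathcal I$ is the missing information. The *fraction of missing information* and its least value are

$$\rho(\boldsymbol\theta)=\min\{\rho\ge0:\ \mathcal I_m\preceq\rho\,\mathcal I_c\}\in[0,1],\qquad \rho^*=\inf_{\boldsymbol\theta}\rho(\boldsymbol\theta).$$

The number $\rho^*$ depends only on $N_1,\dots,N_P$ and on the number of components $R$, which we call the rank.

The fraction $\rho(\boldsymbol\theta)$ has two standard meanings. First, $1/(1-\rho)$ is the largest factor by which hiding the latent counts inflates a Cramér–Rao bound. Second, $\rho$ is the local linear rate of the EM algorithm when the counts are replaced by their means (Dempster et al., 1977).

We have $\rho<1$ exactly when rescalings of the factor columns are the only null directions of $\mathcal I$. This never happens for matrices with $R\ge2$, so we assume $P\ge3$ throughout. For tensors of side $N$, counting parameters also gives $\rho^*=1$ when $R>N^{P-1}$.

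The article proceeds as follows. Section 2 converts the minimization of $\rho$ into a decoding problem. It then decides when $\rho^*=0$ (Theorem 1) and finds the order of $\rho^*$ at large ranks (Theorem 2). Section 3 treats all ranks of three-way tensors (Theorem 3). The appendices contain the main construction.

### 1.1 Related work and contributions

The missing information principle is due to Orchard and Woodbury (1972). Llosa-Vite et al. (2025) applied it to the PCP model, derived $\mathcal I$, studied its rank, and noted that no information is missing when $R=1$. López et al. (2025) compared estimators with the resulting Cramér–Rao bound. It is well known that EM is fast when little information is missing, as for well-separated Gaussian mixtures (Ma et al., 2000; Salakhutdinov et al., 2003; Kunstner et al., 2021). In a tensor of fixed size, however, there is limited room to separate the components. We know of no earlier study of the resulting limit $\rho^*$.

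The closest work concerns the rank of $\mathcal I$, in the language of secant varieties. Catalisano et al. (2002) used error-correcting codes to prove that certain secant varieties have the expected dimension. Draisma (2008) extended that method by letting components compete for tensor entries through tropical costs. We borrow this device, and his word "win", in Lemma 3. Abo et al. (2009) obtained the expected dimension up to ranks of order $N^{P-1}$.

In our notation, those results give $\rho^*<1$. We show that codes characterize $\rho^*=0$, and we give matching bounds on $\rho^*$ at ranks where no code exists.

Our decoding problem resembles randomized coding against an oblivious adversary (Langberg, 2008; Guruswami and Smith, 2016), with the added requirement that the symbols be randomized independently. The appendices use polynomial graphs as sets with small intersections, as in Nisan and Wigderson (1994). They also count connected configurations of rare events, in the spirit of Beck (1991).

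### 1.2 Notation

We write $[N]=\{1,\dots,N\}$ and $y_+=\max(y,0)$. A multi-index is a *cell*. An index together with its mode is a *symbol*, so a cell is also a set of $P$ symbols, one from each mode.

The $r$th column of $\mathbf A_p$, normalized to sum to one, is $a_{p,r}$. The share of cell $\boldsymbol i$ that the E-step assigns to component $r$ is $\phi_r(\boldsymbol i)=\mu_{r,\boldsymbol i}/m_{\boldsymbol i}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $P$.

## 2 PCP Missing Information

### 2.1 Decoding formulation

Draw a cell from component $r$, overwrite its $p$th index by $j$, and guess the component at random with the probabilities $\phi$. The worst error probability is

$$\eta(\boldsymbol\theta)=\max_{r,p,j}\ \sum_{\boldsymbol i:\,i_p=j}\bigl(1-\phi_r(\boldsymbol i)\bigr)\prod_{q\ne p}a_{q,r}(i_q).\tag{2}$$

**Lemma 1.** *For every $\boldsymbol\theta$, we have $\eta(\boldsymbol\theta)\le\rho(\boldsymbol\theta)\le2P\,\eta(\boldsymbol\theta)$.*

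*Proof.* Let $T=\sum_{\boldsymbol i}m_{\boldsymbol i}$, and draw $(r,\boldsymbol i)$ with probability $\mu_{r,\boldsymbol i}/T$. As $\boldsymbol v$ varies, $f=\boldsymbol v^\top\nabla\log\mu_{r,\boldsymbol i}$ ranges over all functions of the form $\sum_pf_p(r,i_p)$. By (1),

$$\boldsymbol v^\top\mathcal I_c\boldsymbol v=T\,\mathbb Ef^2,\qquad \boldsymbol v^\top\mathcal I_m\boldsymbol v=T\,\mathbb E\operatorname{Var}(f\mid\boldsymbol i).$$

When $f$ is the indicator of one value of $(r,i_p)$, the second expression divided by the first is the corresponding sum in (2). This proves the lower bound.

For the upper bound, move conditional means into $f_1$ so that $\mathbb E(f_p\mid r)=0$ for $p\ge2$. The indices are independent given $r$, so $\mathbb Ef^2=\sum_p\mathbb Ef_p^2$. Let $r'$ be a conditionally independent copy of $r$ given $\boldsymbol i$. Equation (2) says that $\Pr(r'\ne r\mid r,i_p)\le\eta$. Hence

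$$\mathbb E\operatorname{Var}(f_p\mid\boldsymbol i)=\tfrac12\mathbb E\bigl(f_p(r,i_p)-f_p(r',i_p)\bigr)^2\le2\,\mathbb E\bigl[f_p(r,i_p)^2\,1_{r'\ne r}\bigr]\le2\eta\,\mathbb Ef_p^2.$$

Sum over $p$ and use $\operatorname{Var}(f\mid\boldsymbol i)\le P\sum_p\operatorname{Var}(f_p\mid\boldsymbol i)$. ∎

Put $\eta^*=\inf_{\boldsymbol\theta}\eta(\boldsymbol\theta)$, so that $\eta^*\le\rho^*\le2P\eta^*$. Deleting a component increases the remaining shares $\phi_r$, so $\eta^*$ is nondecreasing in $R$.

Our lower bounds start from the fact that components must stay distinguishable after any two modes are erased. Given modes $p\ne q$, write a cell as $(i,j,k)$, where $i=i_p$, $j=i_q$, and $k$ collects the other indices. Put $c_r(k)=\prod_{l\ne p,q}a_{l,r}(k_l)$.

**Lemma 2.** *For all modes $p\ne q$ and components $r\ne t$,*

$$\sum_k\min\{c_r(k),c_t(k)\}\le2\eta(\boldsymbol\theta).$$

*In particular, for each $k$ at most one component has $c_r(k)>2\eta(\boldsymbol\theta)$.*

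*Proof.* For $u\in\{r,t\}$ let $h_u(k)=\sum_{i,j}a_{p,t}(i)\,a_{q,r}(j)\,(1-\phi_u(i,j,k))$. Since $\phi_r+\phi_t\le1$, we have $h_r+h_t\ge1$. Averaging (2) for $(r,p,i)$ over $i\sim a_{p,t}$ gives $\sum_kc_rh_r\le\eta$. Averaging (2) for $(t,q,j)$ over $j\sim a_{q,r}$ gives $\sum_kc_th_t\le\eta$. Add the two inequalities. ∎

Our upper bounds come from real *costs* $e_p(j,r)$, which we describe with the following terms.

- The cost of cell $\boldsymbol i$ for component $r$ is $\sum_pe_p(i_p,r)$. Component $r$ *wins* the cell if its cost is strictly smaller than that of every other component.
- The *side* $S_{p,r}$ is the set of minimizers of $e_p(\cdot,r)$. The *box* of $r$ is $\prod_pS_{p,r}$.
- For any $j\in[N_p]$, the *face* $F(r,p,j)$ is the box with its $p$th side replaced by $\{j\}$. This face has *mode* $p$ and *tip* $j$. It *loses* those of its cells that $r$ does not win.

**Lemma 3.** *If there are costs for which every face loses at most a fraction $\varepsilon$ of its cells, then $\eta^*\le\varepsilon$.*

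*Proof.* Take $\mathbf A_p(j,r)=\tau^{e_p(j,r)}$ and let $\tau\downarrow0$. Then $a_{p,r}$ tends to the uniform distribution on $S_{p,r}$, and $\phi_r\to1$ on the cells that $r$ wins. Now apply (2). ∎

### 2.2 Vanishing missing information

A *single-error-correcting code* is a set of cells any two of which differ in at least three modes.

**Theorem 1.** *We have $\rho^*=0$ if and only if $[N_1]\times\dots\times[N_P]$ contains a single-error-correcting code with $R$ words. Otherwise $\rho^*\ge1/(2K)$, where $K=\max_{p\ne q}\prod_{l\ne p,q}N_l$.*

*Proof.* Given a code, let $e_p(j,r)$ be $0$ if $j$ is the $p$th index of the $r$th word, and $1$ otherwise. The cost of a cell is then its Hamming distance from that word. Each face is a single cell, at distance at most one from its own word and at least two from all the others. Lemma 3 gives $\eta^*=0$.

Suppose there is no such code, and fix $\boldsymbol\theta$. For each $r$, take a cell whose $p$th index maximizes $a_{p,r}$ for every $p$. The cells of two components $r\ne t$ must agree outside some pair of modes $p,q$. At their common value $k$, both $c_r(k)$ and $c_t(k)$ are at least $1/K$. Lemmas 1 and 2 give $\rho\ge\eta\ge1/(2K)$. ∎

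For $P=3$ the condition is $R\le\min_pN_p$. For an $N\times N\times N\times N$ tensor, a code with $N^2$ words is a pair of orthogonal Latin squares. Such a pair exists for every $N\ge2$ except $2$ and $6$ (Tarry, 1900; Bose et al., 1960). Thus rank $25$ on side $5$ and rank $49$ on side $7$ permit an arbitrarily small loss of information, while rank $36$ on side $6$ does not.

### 2.3 Ranks beyond the coding bound

From now on $N_1=\dots=N_P=N$. A code then has at most $N^{P-2}$ words. The next lemma bounds the rank that a small positive loss allows.

**Lemma 4.** *If $R\ge2$ and $\eta=\eta(\boldsymbol\theta)$ satisfies $2\eta\le3^{2-P}$, then*

$$R\le\binom P2N^{P-2}\Bigl(1+4\eta+96N\eta^{(2P-3)/(P-2)}\Bigr).$$

*Proof.* Note that $\eta>0$, and put $K=N^{P-2}$. Discard every component for which $\max_kc_r(k)>2\eta$ for some pair of modes. By Lemma 2, at most $\binom P2K$ components are discarded.

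Classify each remaining component by a pair of modes in which $\max_ja_{p,r}(j)$ takes its two smallest values. It suffices to show that a nonempty class has size

$$R'\le K\bigl(4\eta+96N\eta^{2+1/(P-2)}\bigr).\tag{3}$$

Suppose the pair is $\{1,2\}$, and set

$$s=\bigl\lfloor\tfrac13(2\eta)^{-1/(P-2)}\bigr\rfloor\ge1,\qquad s'=\lfloor1/(2\eta)\rfloor.$$

For $r$ in the class, the entries of $c_r$ are at most $2\eta\le1/s'$. By the choice of the pair, the entries of $a_{1,r}$ and $a_{2,r}$ are at most $(2\eta)^{1/(P-2)}\le1/(3s)$. In particular, $3s\le N$.

A probability vector with entries at most $1/s$ is a mixture of uniform distributions on sets of size $s$. Use such mixtures for $a_{1,r}$, $a_{2,r}$ and $c_r$ to draw independent sets $U_r,V_r,W_r$ of sizes $s,s,s'$. Define

$$T_r=\bigl((U_r\times[N])\cup([N]\times V_r)\bigr)\times W_r.$$

Summing (2) over all values of the overwritten index in modes 1 and 2 shows that $\sum_{\boldsymbol i\in T_r}(1-\phi_r(\boldsymbol i))$ has expectation at most $2\eta Nss'$. For each $r$, fix sets for which this bound holds. Since $\sum_r\phi_r\le1$,

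$$\Bigl|\bigcup_rT_r\Bigr|\ge\sum_r\sum_{\boldsymbol i\in T_r}\phi_r(\boldsymbol i)\ge R'ss'(2N-s-2\eta N).$$

Suppose $k$ belongs to $n_k$ of the sets $W_r$. In slice $k$, the union consists of at most $n_ks$ rows and $n_ks$ columns. It therefore has at most $g(n_ks)$ cells there, where $g(y)=N^2-(N-y)_+^2$ is concave. With $y=R'ss'/K$, Jensen's inequality gives

$$2N-s-2\eta N\le g(y)/y.$$

The left side exceeds $N$, whereas $g(y)/y\le N$ for $y\ge N$. Hence $y<N$ and $g(y)/y=2N-y$, so $y\le s+2\eta N$. That is, $R'\le(K/s')(1+2\eta N/s)$. The bounds $s'\ge1/(4\eta)$ and $s\ge\frac16(2\eta)^{-1/(P-2)}$ now give (3). ∎

For the constructions, let $N\ge36$. Choose a prime $Q\in[\sqrt N,2\sqrt N]$ and put

$$L=\lfloor N/(3Q)\rfloor\ge\sqrt N/12,\qquad n=LQ\ge N/6.$$

Choose disjoint sets $\Lambda_0,\Lambda_+,\Lambda_-\subset\mathbb F_Q$ of size $L$. In every mode, identify $[N]$ with a subset of $\mathbb F_Q^2$ that contains $(\Lambda_0\cup\Lambda_+\cup\Lambda_-)\times\mathbb F_Q$.

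**Lemma 5.** *There are constants $s_0$ and $C$, depending only on $P$, with the following property. For integers $s_0\le s\le L$ and $1\le k\le n^{P-1}/(2s^{2P-3})$, there are costs for $k$ components such that:*

1. *every side has $s$ elements and lies in the graph over $\Lambda_0$ of a monic polynomial of degree $2P$;*
2. *$e_p(j,r)=0$ for $j\in S_{p,r}$, and $1<e_p(j,r)<2$ otherwise;*
3. *every face loses at most $Cs$ of its $s^{P-1}$ cells.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *If $P\ge3$ and $P^2N^{P-2}\le R\le N^{P-1}$, then*

$$\rho^*\asymp\Bigl(\frac R{N^{P-1}}\Bigr)^{\frac{P-2}{2P-3}}.$$

*Proof.* For the lower bound we may assume $2\eta\le3^{2-P}$, since otherwise $\eta\gtrsim1$. The first two terms in Lemma 4 then contribute at most $P(P-1)N^{P-2}\le(1-1/P)R$. Hence $R\lesssim N^{P-1}\eta^{(2P-3)/(P-2)}$, and Lemma 1 applies.

For the upper bound, let $\sigma=(N^{P-1}/R)^{1/(2P-3)}$, which is at most $N^{1/3}$. We must show that $\rho^*\lesssim\sigma^{2-P}$. This is trivial for bounded $\sigma$. For large $\sigma$, the integer

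$$s=\min\Bigl\{L,\ \bigl\lfloor(n^{P-1}/(2R))^{1/(2P-3)}\bigr\rfloor\Bigr\}$$

satisfies $s\gtrsim\sigma$ and $s\ge s_0$. Lemma 5 with $k=R$ and Lemma 3 give $\eta^*\le Cs^{2-P}$. ∎

For fixed $\varepsilon\in(0,1)$ and large $N$, the largest rank at which some PCP model retains a fraction $1-\varepsilon$ of the complete information in every direction is therefore of order $\varepsilon^{2+1/(P-2)}N^{P-1}$. This is a constant fraction of the rank allowed by counting parameters.

## 3 Three-Way PCP Missing Information

For $P=3$ we can also describe the ranks between those of Theorems 1 and 2. Two explicit constructions are needed.

### 3.1 Ranks up to $3N$

**Lemma 6.** *If $R=N+k$ with $1\le k\le N$, then $\eta^*\le6k/N$.*

*Proof.* For each $j\in[N]$, take a component whose three sides are $\{j\}$, with cost $0$ on its sides and $10$ elsewhere. Next take $k$ disjoint sets $S\subset[N]$ of size $s=\lfloor N/k\rfloor$. For each of them take a component whose three sides are $S$, with cost $0$ on $S$ and $1$ elsewhere, and then add $11$ to all its costs in mode 1.

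A component of the first kind has cost at most $10$ on its faces and at least $20$ elsewhere, so it wins all the cells of its faces. A component of the second kind has cost $11$ or $12$ on its faces and at least $13$ elsewhere. Each cell of its faces has two indices in $S$, and it wins the cell if the three indices are distinct. Each such face thus loses at most $3s$ of its $s^2$ cells, and $3/s\le6k/N$. ∎

**Lemma 7.** *If $N\ge36$ and $R\le3N$, then $\eta^*\le5/L$.*

*Proof.* It suffices to treat $R=3N$. Read the modes modulo 3. For a symbol $u=(u_1,u_2)$ of mode $p$ and a symbol $v=(v_1,v_2)$ of mode $p\pm1$, write $u\to v$ if

$$v_1\in\Lambda_\pm\quad\text{and}\quad v_2=u_2+u_1v_1+v_1^2.\tag{4}$$

Each symbol points to $L$ symbols in each of the other two modes. The arrows have three further properties.

(i) Symbols that point to the same $v$ have the same mode, because $\Lambda_+\cap\Lambda_-=\emptyset$.

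(ii) Two distinct symbols $u,u'$ of one mode point to at most one common symbol, because $u_2+u_1v_1=u_2'+u_1'v_1$ has at most one solution $v_1$.

(iii) For any $u$ and $v$, possibly equal, each mode has at most two symbols $w$ with $u\to w\to v$. Indeed, eliminating $w_2$ leaves a monic quadratic equation for $w_1$.

Take one component for each of the $3N$ symbols. Component $u$ gives cost $0$ to $u$ and to every $v$ with $u\to v$. It gives cost $13$ to the other symbols in the mode of $u$. It gives any remaining symbol $v$ cost $11$ if $v\to u$, and cost $12$ otherwise. Its cell costs are at most $13$ on its faces and at least $22$ elsewhere. The faces are of two kinds.

A *narrow* face of $u$ has its tip $v$ in another mode. It consists of the $L$ cells $\{u,v,w\}$ with $u\to w$. Discard the cells with $w\to u$ or $w\to v$, of which there are at most four by (iii). In a remaining cell, component $u$ has cost at most $12$, and we compare it with the others.

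- Components other than $u,v,w$ have cost at least $13$.
- Component $w$ has cost at least $22$.
- Component $v$ gives the symbol $w$ cost $12$, since $v\not\to w$ by (i) and $w\not\to v$. If $v\not\to u$, its total is at least $23$. If $v\to u$, its total is $12$, but then the total for $u$ is at most $11$.

So $u$ wins the cell.

A *wide* face of $u$ has its tip $u'$ in the mode of $u$. It consists of the $L^2$ cells $\{u',v,w\}$ with $u\to v$ and $u\to w$. Discard the cells with $v\to u'$ or $w\to u'$, at most $4L$ by (iii). If $u'\ne u$, also discard those with $u'\to v$ or $u'\to w$, at most $L$ by (ii).

In a remaining cell, every other component gives positive cost to at least two symbols. If $u'\ne u$, component $u'$ does so to $v$ and $w$. Any further component in the mode of $u$ does so to $u'$ and, by (ii), to one of $v,w$. A component in the mode of $v$ does so to $w$ by (i), and also to $v$ or $u'$. The mode of $w$ is symmetric. So $u$ wins the cell, and Lemma 3 applies. ∎

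### 3.2 All ranks

**Theorem 3.** *For $N\times N\times N$ tensors and $1\le R\le N^2$,*

$$\rho^*\asymp\min\Bigl\{\frac{(R-N)_+}N,\ \frac1{\sqrt N}\Bigr\}+\Bigl(\frac{(R-3N)_+}{N^2}\Bigr)^{1/3}.$$

*Proof.* Theorem 1 covers $R\le N$, so let $R>N$.

For the lower bound, Lemma 2 provides $k=R-N$ components whose vectors $c_r=a_{3,r}$ have all entries at most $2\eta$. For two of them,

$$c_r^\top c_t\le2\eta\sum_j\min\{c_r(j),c_t(j)\}\le4\eta^2.$$

As in the Johnson bound for codes, the Cauchy–Schwarz inequality gives

$$k^2/N\le\Bigl\|\sum_rc_r\Bigr\|_2^2\le2\eta k+4\eta^2k^2.$$

Hence $\eta\ge\min\{k/(4N),(8N)^{-1/2}\}$, which accounts for the first term. If $R>3N$, this bound implies $\eta N\le8\eta^3N^2$. Lemma 4 then shows that either $\eta>1/6$ or

$$R-3N\le12\eta N+288\eta^3N^2\le384\eta^3N^2,$$

which accounts for the second term.

For the upper bound we may assume that $N$ is large. Lemmas 6 and 7 cover $R\le3N$. Let $R=3N+k$ with $k\ge1$, and put $s=\min\{L,\lfloor(n^2/(2k))^{1/3}\rfloor\}$. If $s<s_0$, the claimed order is bounded below and there is nothing to prove. Otherwise, combine the $3N$ components of Lemma 7 with the $k$ components of Lemma 5, after adding $14$ to all mode 1 costs of the latter.

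The added components have cost at least $14$ everywhere, so the narrow and wide faces lose no further cells. An added component has cost below $16$ on its own faces. Besides the $Cs$ cells of Lemma 5, such a face $F$ can therefore lose only cells that lie in narrow or wide faces.

A cell of $F$ has two symbols in $\Lambda_0\times\mathbb F_Q$, so it lies in no wide face. If it lies in a narrow face, it contains an arrow $u\to v$, and $v$ must be the tip of $F$. For fixed $v$, equation (4) makes $u_2$ an affine function of $u_1$. At most six points of a side satisfy it, because the side lies on the graph of a polynomial of degree six. So $F$ loses at most $(C+12)s$ of its $s^2$ cells. Lemma 3 gives $\eta^*\lesssim1/s\lesssim N^{-1/2}+(k/N^2)^{1/3}$. ∎

Thus $\rho^*$ is zero up to $R=N$ and reaches order $N^{-1/2}$ after only $\sqrt N$ further components. It stays at that order up to $R=3N$. At $R=(3+\delta)N$, for any fixed $\delta>0$, it has order $N^{-1/3}$.

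## 4 Discussion

The rank of the Fisher information matrix records whether any direction in parameter space is lost entirely. The quantity $\rho^*$ records how much must be lost in the worst direction. Theorems 1–3 show that it is governed by a packing problem, which is the classical coding problem when the loss is zero.

The lower bounds hold at every positive parameter. The constructions approach the boundary of the parameter space and concern expected information, so large counts may be needed to observe their EM rates in data.

Several questions remain. We have not found the optimal constants or, for $P\ge4$, the order of $\rho^*$ between the largest code size and $P^2N^{P-2}$. Our rates are those of EM. The best rates of the multi-cycle variants discussed by Llosa-Vite et al. (2025) may be different.

## Appendix A: Preliminaries

We work in the setting of Lemma 5. This appendix selects the sides, and Appendix B assigns the remaining costs.

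Draw $2k$ components with independent sides. Each side is $\{(a,f(a)):a\in X\}$, where $X$ is a uniform $s$-subset of $\Lambda_0$ and $f$ is an independent uniform monic polynomial of degree $2P$ over $\mathbb F_Q$. Let $S_r$ be the set of all $Ps$ symbols in the sides of $r$. For a set $J$ with at most two symbols in each mode,

$$\Pr(J\subseteq S_r)\le(s/n)^{|J|}.\tag{5}$$

The hypotheses of Lemma 5 give

$$2k(s/n)^{P-1}\le s^{2-P},\qquad s^2\le n.\tag{6}$$

A *line* is a set of $P-1$ symbols from distinct modes. Component $r$ *holds* a line if the line is contained in $S_r$. A cell lies in a mode $p$ face of $r$ exactly when $r$ holds the line obtained by deleting the cell's $p$th symbol. By (5) and (6), a fixed line has at most $s^{2-P}$ holders in expectation.

Put $b=P2^{P-1}s$ and $d=6b$. A *chain* consists of one of the $Pn$ symbols $z$ with first coordinate in $\Lambda_0$, together with a list of distinct components

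$$r_1,\ r_2,\ U_1,\ r_3,\ r_4,\ U_2,\ \dots$$

Each $U_h$ is a block of $d$ components in increasing order. The list has $l\ge1$ complete blocks and at most two entries after the last block. With the convention $S_{r_0}=\{z\}$, we require that:

- each $r_h$ with $h\ge2$ holds a line contained in $S_{r_{h-2}}\cup S_{r_{h-1}}$;
- each member of $U_h$ holds a line contained in $S_{r_{2h-1}}\cup S_{r_{2h}}$.

A symbol of a listed component is *old* if it equals $z$ or belongs to an earlier listed component. Every entry after the first has at least $P-1$ old symbols. The chain is *bad* if one of these entries has at least $P$.

**Lemma 8.** *If $s_0$ is large enough, there is an outcome in which at least $k$ components $r$ have all of the following properties.*

(a) *No other component uses the same polynomial as $r$ in the same mode.*

(b) *Every line held by $r$ has at most three holders.*

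(c) *At most $10Ps$ lines held by $r$ have another holder.*

(d) *Every face of $r$ meets fewer than $s$ boxes of other components.*

(e) *No bad chain has $r_1=r$.*

*Proof.* Fix $r$. Property (a) fails with probability at most $2kPQ^{-2P}\le P/s^2$. Component $r$ holds $Ps^{P-1}$ lines, so (b) fails with probability at most $Ps^{P-1}s^{3(2-P)}\le P/s$. By Markov's inequality, (c) fails with probability at most $1/10$.

Only $Pn$ faces of $r$ can meet a box. For each of them, the other boxes meet it independently given $S_r$, and their expected number is at most $2ks^{P-1}(s/n)^P\le s^2/n\le1$. So (d) fails with probability at most $Pn(s^2/n)^s/s!\le Ps^2/s!$.

For (e), expose the listed components in order. Each entry after the first must hold one of at most $P(2s)^{P-1}$ lines determined by $z$ and the earlier entries. This has conditional probability at most $b/(2k)$. After summing over the choices of components, each $r_h$ with $h\ge2$ contributes a factor at most $b$. Each block contributes at most $b^d/d!\le(e/6)^d\le2^{-d}$.

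A list with $l$ blocks has at most $l(d+4)$ entries. Choose the entry that makes it bad. There are at most $Psl(d+4)$ choices for an extra old symbol, and by (5) requiring this symbol contributes a further factor $s/n$. There are also $Pn$ choices of $z$ and three ways to end the list. The expected number of bad chains starting at $r$ is therefore at most

$$\sum_{l\ge1}3P^2s^2\,l^2(d+4)^2\,b^{2l+1}\,2^{-dl}.$$

This sum does not involve $n$, and it tends to zero as $s\to\infty$.

For large $s_0$, each component thus has all five properties with probability at least $1/2$. The expected number of such components is at least $k$. ∎

## Appendix B: Proof of Lemma 5

Keep $k$ components supplied by Lemma 8 and discard the rest. By (a), sides of distinct components share fewer than $2P$ symbols.

Call two faces *neighbors* if they intersect, belong to different components, and have different modes. A face may have many neighbors. We will order the faces so that each has only $O(s)$ earlier neighbors, and then give earlier faces lower costs.

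Call a pair $\{r,t\}$ *crowded* if at least $d+3P+1$ other components hold a line contained in $S_r\cup S_t$. An edge of the neighbor graph is crowded if its two components form a crowded pair.

**Step 1: edges that are not crowded.** Let $r\ne t$ and $p\ne q$. The faces $F(r,p,j)$ and $F(t,q,j')$ intersect exactly when $j\in S_{p,t}$, $j'\in S_{q,r}$, and the sides of $r$ and $t$ meet in every other mode. The neighbors of $F=F(r,p,j)$ therefore come in *bundles*

$$B=\{F(t,q,j'):j'\in S_{q,r}\}.$$

Let $D(F)$ be the number of bundles of $F$.

Suppose $\{r,t\}$ is not crowded. The sum $\sum_{F'\in B}D(F')$ counts triples $(j',u,q')$ such that $F(t,q,j')\in B$ has a bundle with component $u$ and mode $q'$. Such a component $u$ contains $j'$ and meets $t$ in all modes other than $q,q'$, so it holds a line in $S_r\cup S_t$. The component $u=r$ contributes at most $Ps$ triples. Any other $u$ contributes at most $2P^2$. Hence

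$$\sum_{F'\in B}D(F')\le Ps+2P^2(d+3P)\le C_1s,$$

where $C_1$ depends only on $P$.

Orient each edge that is not crowded toward its endpoint with larger $D$, breaking ties arbitrarily. Each bundle of $F$ receives at most $C_1s/D(F)$ of these edges from $F$, so $F$ has out-degree at most $C_1s$. Consequently, any $\nu$ faces span at most $C_1s\nu$ edges that are not crowded.

**Step 2: crowded edges.** We claim that no nonempty subgraph $H$ of crowded edges has minimum degree above $3P^2s$. Suppose that one does.

By (b), a cell lies in at most $3P$ faces. Given a cell of a face $F$ in $H$, at most $Ps$ cells of $F$ differ from it in at most one mode. Some neighbor of $F$ in $H$ avoids all these cells. So there is an infinite walk $F_1,F_2,\dots$ in $H$, with cells $\boldsymbol c_h\in F_h\cap F_{h+1}$, such that consecutive cells differ in at least two modes.

Let $r_h$ and $z_h$ be the component and the tip of $F_h$, and put $z=z_1$. For $h\ge2$, component $r_h$ holds the line $\ell_h=\boldsymbol c_{h-1}\setminus\{z_h\}$. Since neighbors have different modes, we have $z\in S_{r_2}$ and

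$$\boldsymbol c_h\subseteq S_{r_h}\cup\{z_h\},\qquad z_{h+1}\in\boldsymbol c_h\cap S_{r_h}.\tag{7}$$

Thus $\ell_h\subseteq S_{r_{h-2}}\cup S_{r_{h-1}}$, as a chain requires.

Because $\{r_1,r_2\}$ is crowded, there is a chain $r_1,r_2,U_1$ with $r_3\notin U_1$. We show that a chain built along the walk can be extended as long as it is not bad, always choosing $U_h$ to avoid $r_{2h+1}$. In a chain that is not bad, the old symbols of $r_h$ are exactly $\ell_h$ for each listed $r_h$ with $h\ge2$.

*Appending $r_{h+1}$, for $h\ge2$.* The cells $\boldsymbol c_{h-1}$ and $\boldsymbol c_h$ both lie in $F_h$ and differ in at least two modes. So $\boldsymbol c_h$ contains two symbols of $S_{r_h}\setminus\ell_h$, and $\ell_{h+1}$ contains at least one of them. No entry before $r_h$ contains that symbol, so $r_{h+1}$ differs from all those entries. It differs from $r_h$ because $F_h$ and $F_{h+1}$ are neighbors. If a block follows $r_h$, that block was chosen to avoid $r_{h+1}$. Hence $r_{h+1}$ can be appended.

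*Appending $U_h$, for $h\ge2$.* Consider a symbol of $S_{r_{2h-1}}\cup S_{r_{2h}}$ that belongs to an entry before $r_{2h-1}$. If it is in $S_{r_{2h-1}}$, then it is in $\ell_{2h-1}\subset\boldsymbol c_{2h-2}$. Otherwise it is in $\ell_{2h}\setminus S_{r_{2h-1}}$, and by (7) it equals $z_{2h-1}\in\boldsymbol c_{2h-2}$.

An entry before $r_{2h-1}$ that holds a line in $S_{r_{2h-1}}\cup S_{r_{2h}}$ therefore holds one of the $P$ lines contained in $\boldsymbol c_{2h-2}$. By (b), there are at most $3P$ such entries. The pair $\{r_{2h-1},r_{2h}\}$ is crowded, so at least $d$ eligible components remain after excluding these entries and $r_{2h+1}$. Choose $d$ of them as $U_h$.

There are finitely many components, so the process ends with a bad chain. This contradicts (e) and proves the claim. By repeatedly deleting a face of minimum degree, we see that any $\nu$ faces span at most $3P^2s\nu$ crowded edges.

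**Step 3: the costs.** By Steps 1 and 2, every nonempty set of faces has a member with at most $C_2s$ neighbors in the set, where $C_2=2(C_1+3P^2)$. Place such a member last and repeat. This orders the faces so that each has at most $C_2s$ earlier neighbors.

Set $e_p(j,r)=0$ for $j\in S_{p,r}$. For the other triples, choose values $e_p(j,r)\in(1,2)$ that increase strictly with the position of $F(r,p,j)$. Statements 1 and 2 of the lemma now hold.

Component $r$ has cost $e_p(j,r)<2$ throughout $F(r,p,j)$, and cost above $2$ outside its faces. A face can therefore lose a cell only if the cell lies in another component's box or in an earlier face of another component. We count these cells.

- Other boxes contain at most $(2P)^{P-1}s$ of them, by (a) and (d).
- Other faces of the same mode contain at most $10Ps$, by (c).
- Earlier neighbors contain at most $(2P)^{P-2}C_2s$, by (a).

The total is at most $Cs$, which proves statement 3. ∎

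## References

H. Abo, G. Ottaviani, and C. Peterson. Induction for secant varieties of Segre varieties. *Transactions of the American Mathematical Society*, 361, 2009.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2, 1991.

R. C. Bose, S. S. Shrikhande, and E. T. Parker. Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture. *Canadian Journal of Mathematics*, 12, 1960.

M. V. Catalisano, A. V. Geramita, and A. Gimigliano. Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra and its Applications*, 355, 2002.

A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39, 1977.

J. Draisma. A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212, 2008.

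V. Guruswami and A. Smith. Optimal rate code constructions for computationally simple channels. *Journal of the ACM*, 63, 2016.

F. Kunstner, R. Kumar, and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.

M. Langberg. Oblivious communication channels and their capacity. *IEEE Transactions on Information Theory*, 54, 2008.

C. Llosa-Vite, D. M. Dunlavy, R. B. Lehoucq, O. López, and A. Prasadan. A latent-variable formulation of the Poisson canonical polyadic tensor model: Maximum likelihood estimation and Fisher information. arXiv:2511.05352, 2025.

O. López, A. Prasadan, C. Llosa-Vite, R. B. Lehoucq, and D. M. Dunlavy. Near-efficient and non-asymptotic multiway inference. arXiv:2511.05368, 2025.

J. Ma, L. Xu, and M. I. Jordan. Asymptotic convergence rate of the EM algorithm for Gaussian mixtures. *Neural Computation*, 12, 2000.

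N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

T. Orchard and M. A. Woodbury. A missing information principle: Theory and applications. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1, 1972.

R. Salakhutdinov, S. Roweis, and Z. Ghahramani. On the convergence of bound optimization algorithms. *UAI*, 2003.

G. Tarry. Le problème des 36 officiers. *Comptes rendus de l'Association française pour l'avancement des sciences*, 1900.
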